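# How Much Evidence Survives Data Mining? Selection by In-Sample and Out-of-Sample Fit When the Number of Models Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model is reported because it won a comparison, and the reader is told nothing about the models that lost. We ask whether the winner can still be tested. We work in the Gaussian limit of a comparison of estimated models with stable second moments. The pool of candidates is fixed independently of the data, but its size and dependence are arbitrary.

When models are ranked by out-of-sample fit, we obtain a valid and consistent test, and a lower confidence bound for genuine fit, from the winner's data alone. When they are ranked by in-sample fit, no valid sign-symmetric test has power above its level. Under cross-validation, the power of such tests vanishes with the level, uniformly in the signal.

For a one-parameter winner under the fixed or recursive scheme, we find the sharp detection boundary as the level tends to zero. Under the recursive scheme with initial estimation share $\rho$, it is the boundary of an untouched holdout sample of share $1-\sqrt{1-\rho}$. Our basic test keeps its asymptotic size in bounded, homoskedastic predictive regressions with a number of models that is exponential in a small power of the sample size.

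*Keywords:* Data Mining, Out-of-Sample Fit, Model Selection, Selective Inference, Forecasting.

## 1 Introduction

A published forecasting model is usually the survivor of a search. The search may have been spread over many researchers, so that nobody knows how large it was. Forecasters have long believed that out-of-sample evidence deserves more trust than in-sample evidence in this situation.

The belief has been hard to justify. Hansen (2007, 2010) showed that in-sample overfit enters the out-of-sample fit with a negative sign, and argued that spurious results are therefore harder to find out-of-sample. Yet in his simulations the out-of-sample rejection rate also grows with the number of models. Inoue and Kilian (2004) showed that both kinds of test are reliable once critical values account for the search, and that in-sample tests tend to be more powerful. See also Diebold (2015). This leaves open the case that concerned Hansen, in which the extent of the search cannot be determined.

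We show that in this case the two kinds of evidence differ qualitatively. A search on in-sample fit can imitate a genuine predictor perfectly. A search on out-of-sample fit cannot, however many models it covers.

A regression example conveys the idea. Let $t_1$ and $t_2$ be the $t$-statistics of one predictor in the two halves of the sample, and let recursive forecasts be evaluated over the second half. Up to a constant, the standardized reduction in squared forecast errors is asymptotically

$$
\frac{U^2-V^2}{\sqrt2},\qquad U=0.383\,t_1+0.924\,t_2,\qquad V=0.924\,t_1-0.383\,t_2 .
$$

A genuine predictor makes both $|U|$ and $|V|$ large. A search makes $|U|$ large, but it prefers $|V|$ small. The rule "reject if $V\operatorname{sign}(U)>1.645$" therefore has level 5% for the winner, whatever the number of competitors and however they are correlated.

Our results are as follows.

- Theorem 1 gives a test of this kind for models of any dimension, together with a lower confidence bound. It covers the recursive scheme and all block schemes that reserve some observations for estimation only.
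- Theorem 2 shows that in-sample fit and cross-validation admit nothing comparable. In-sample, a genuine predictor has, up to sign, exactly the distribution of the best of a random number of useless ones.
- Theorem 3 determines how much evidence survives, at small significance levels, for a one-parameter winner under the fixed and recursive schemes. It also gives an upper bound for models of any dimension.
- Theorem 5 carries the size guarantee of Theorem 1 to time-series regressions with a rapidly growing pool.

Existing corrections need information about the search. White (2000) and Hansen (2005) use all the candidates, and Berk et al. (2013) use the universe from which they were drawn. Andrews, Kitagawa, and McCloskey (2024), Zrnic and Fithian (2024), and Shi and Barber (2026) use the statistics of the losers. McCloskey and Michaillat (2022) calibrate a model of the researcher's resources, and their critical value diverges as those resources grow.

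Splitting methods, such as that of García Rasines and Young (2023), need data that played no part in the selection. Here $V$ does play a part. Hirano and Wright (2017) showed that out-of-sample selection involves noise beyond the sufficient statistic, which makes it inefficient for forecasting. We find that it also leaves information for inference. That such information can be left over after a *known* selection rule is a theme of Fithian, Sun, and Taylor (2014).

## 2 Theoretical Results

There are $M$ models, and model $j$ adds $k_j$ parameters to a common benchmark. The sample consists of $L$ consecutive blocks with shares $h_1^2,\dots,h_L^2$, so that $h=(h_1,\dots,h_L)^{\mathrm T}$ is a unit vector with positive entries. Let $Z_j$ be the $k_j\times L$ matrix of standardized block scores of model $j$, with columns $Z_{jl}$.

In the usual local quadratic limit, twice the gain over the benchmark on block $l$, at the local parameter value $\theta$, is

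$$
2h_l\,\theta^{\mathrm T}Z_{jl}-h_l^2\|\theta\|^2 . \tag{1}
$$

We take this limit as our model until Section 4.

**Assumption 1** *$Z_j=\mu_jh^{\mathrm T}+P_j^{\mathrm T}X$, where $X$ is an $N\times L$ matrix of independent standard normal variables, $P_j$ is a nonrandom $N\times k_j$ matrix with orthonormal columns, and $\mu_j\in\mathbb R^{k_j}$.*

Thus the dependence between models is unrestricted, but it is the same in every block. The quantity $\|\mu_j\|^2$ corresponds to what Hansen (2007) calls genuine fit. We call model $j$ *useless* if $\mu_j=0$.

Each way of evaluating a model gives a fit of the form

$$
S_j=S(Z_j)=\operatorname{tr}(Z_jKZ_j^{\mathrm T})
$$

for a symmetric $L\times L$ matrix $K$. We write $\iota_l$ for the $l$th unit vector.

- **In-sample fit** has $K=hh^{\mathrm T}$.
- A **block scheme** adds up (1) over a nonempty set of scored blocks. On block $l$ it uses an unbiased estimate $Z_jw_l$, with $w_l^{\mathrm T}h=1$, computed from other blocks. Rolling windows updated once per block are an example. So is cross-validation, which scores every block.
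- The **fixed scheme** is the block scheme with $L=2$ and $h_1^2=\rho\in(0,1)$ that estimates on the first block and scores the second. With $\pi=(1-\rho)/\rho$, it gives Hansen's expression $S_j=2\sqrt\pi Z_{j1}^{\mathrm T}Z_{j2}-\pi\|Z_{j1}\|^2$.
- The **recursive scheme** re-estimates after every observation. Up to a constant that depends on $k_j$, it has $L=2$, $h_1^2=\rho$ and $K=hh^{\mathrm T}-\iota_1\iota_1^{\mathrm T}$. This representation is due to Hansen and Timmermann (2015).

A *search* is given by nondecreasing functions $u_1,\dots,u_M$ that do not depend on the data. The winner $J$ maximizes $u_j(S_j)$, with ties going to the smallest index. This covers the best fit, the best penalized fit and the smallest $p$-value. With $u_j(s)=1\{s>c_j\}$, it covers trying models in turn until one is significant.

A test is a measurable function $\varphi$ of the winner's matrix $Z_J$, with values in $[0,1]$. It may depend on the scheme, but not on the pool or the search.

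**Definition** *A test is mining-proof at level $\alpha$ if $\mathrm E[\varphi(Z_J)1\{\mu_J=0\}]\le\alpha$ for every finite pool that satisfies Assumption 1 and every search.*

The *power* $\beta(\mu)$ is the rejection probability for a given model with parameter $\mu$. A test is *consistent* if $\beta(\mu)\to1$ as $\|\mu\|\to\infty$. Let $q_k(\nu)$ be the $1-\alpha$ quantile of the $\chi^2_k$ distribution with noncentrality $\nu$.

**Theorem 1** *Let Assumption 1 hold. Consider the recursive scheme, or a block scheme that leaves at least one block unscored. Then $K$ has a unit eigenvector $g$ with eigenvalue $-\kappa'\le0$ and $b=g^{\mathrm T}h>0$. With $V_j=Z_jg$, every pool and every search satisfy*

$$
\Pr\left\{\|V_J\|^2>q_{k_J}\!\left(b^2\|\mu_J\|^2\right)\right\}\le\alpha . \tag{2}
$$

*Hence rejecting when $\|V_J\|^2>q_{k_J}(0)$ is mining-proof and consistent, and*

$$
\inf\{\nu\ge0:\ \|V_J\|^2\le q_{k_J}(b^2\nu)\}
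$$

*is a lower $1-\alpha$ confidence bound for the genuine fit of the winner.*

For the fixed and recursive schemes, $K$ has two eigenvalues, $\kappa>0>-\kappa'$. Let $g_+$ be the unit eigenvector for $\kappa$ with $a=g_+^{\mathrm T}h>0$, and put $U_j=Z_jg_+$. Then

$$
S_j=\kappa\|U_j\|^2-\kappa'\|V_j\|^2,\qquad a^2+b^2=1,\qquad \kappa a^2-\kappa'b^2=1-\rho . \tag{3}
$$

For the recursive scheme, $\kappa=\kappa'=\sqrt{1-\rho}$ and $b^2=(1-\sqrt{1-\rho})/2$, with $U_j=bZ_{j1}+aZ_{j2}$ and $V_j=aZ_{j1}-bZ_{j2}$.

**Remark.** For these two schemes, a one-parameter winner can be tested one-sidedly. For $\alpha<1/2$, it is mining-proof to reject when $V_J\operatorname{sign}(U_J)>\Phi^{-1}(1-\alpha)$. This is the test in the introduction, and it is proved with Theorem 1.

### 2.1 In-Sample Fit and Cross-Validation

Cross-validation with $L$ equal blocks has $K=hh^{\mathrm T}-R$, where $R=\frac{2L-1}{(L-1)^2}(I-hh^{\mathrm T})$. It has negative eigenvalues too, but their eigenvectors are orthogonal to $h$ and carry no signal.

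Write $\bar\beta(\mu)=\{\beta(\mu)+\beta(-\mu)\}/2$. This is simply the power when $\varphi(Z)=\varphi(-Z)$.

**Theorem 2** *Fix $k\ge1$.*

*(i) Let models be ranked by in-sample fit. For every $\mu\in\mathbb R^k$ there is a pool of useless models, of random finite size drawn independently of the data, whose best-fitting member is distributed exactly as a given model with parameter $\pm\mu$, each sign having probability $1/2$. Consequently every mining-proof test has $\bar\beta(\mu)\le\alpha$ for all $\mu$.*

*(ii) Let $K=hh^{\mathrm T}-R$, with $R$ positive semidefinite and $Rh=0$. Let $Q=\zeta^{\mathrm T}R\zeta$, where $\zeta\sim\mathrm N_L(0,I)$. Every mining-proof test satisfies*

$$
\sup_\mu\bar\beta(\mu)\le\inf_{t\ge0}\left\{\Pr(Q>t)+6\alpha(1+\sqrt t)e^{t/2}\right\},
$$

*and the right side tends to zero with $\alpha$.*

### 2.2 The Share of the Sample That Survives

An untouched holdout sample of share $\eta$ detects a signal at a small level $\alpha$ once $\|\mu\|$ passes

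$$
\lambda_\alpha=\sqrt{2\log(1/\alpha)/\eta}.
$$

In this sense the test of Theorem 1 is worth a share $b^2$. It uses only the fact that a search does not inflate $V$. A large search actually compresses $V$, and the next theorem shows that this can be exploited under arbitrary dependence.

Let $\kappa$ be the largest eigenvalue of $K$, and from now on set

$$
\eta=1-\frac{h^{\mathrm T}Kh}{\kappa}. \tag{4}
$$

For the fixed and recursive schemes, $\eta=b^2(1+\kappa'/\kappa)$ by (3). Explicitly,

$$
\eta_{\rm rec}=1-\sqrt{1-\rho},\qquad
\eta_{\rm fix}=\tfrac12\left\{1+\rho-\sqrt{(1-\rho)(1+3\rho)}\right\}.
$$

For these two schemes, let $\delta_1=\sqrt{1-\eta}\,g_+-h$ and $\sigma_1=-\delta_1^{\mathrm T}K\delta_1$. With $\lambda=\lambda_\alpha$, let $\mathcal R$ be the set of $z\in\mathbb R^2$ such that

$$
2z^{\mathrm T}K\delta_1\ge(\lambda+1)\sigma_1
\quad\text{and}\quad
-\lambda\delta_1^{\mathrm T}z-\tfrac12\lambda^2\|\delta_1\|^2\ge\log\frac{2(\lambda+1)}{\alpha}. \tag{5}
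$$

When $k_j=1$ we regard $Z_j$ as a vector in $\mathbb R^L$.

**Theorem 3** *Let Assumption 1 hold.*

*(i) Fix $k\ge1$ and a scheme with $0<\eta<1$. If $\alpha\to0$ and $\|\mu\|-\lambda_\alpha\to-\infty$, then $\beta(\mu)\to0$ for every sequence of mining-proof tests.*

*(ii) Under the fixed or recursive scheme, reject when $k_J=1$ and $Z_J\in\mathcal R\cup(-\mathcal R)$. This test is mining-proof at level $\alpha$ for every $\alpha\in(0,1)$. For $k=1$, its power tends to one if $\alpha\to0$ and $|\mu|-\lambda_\alpha\to\infty$.*

**Remark.** For a one-parameter winner the detection boundary is thus $\lambda_\alpha+O(1)$. The other models in the pool may have any dimension. The proof of (i) uses only independent candidates, so no pattern of dependence is more damaging than independence at this order.

**Remark.** For a strong genuine model, in-sample fit minus $1/\kappa$ times out-of-sample fit is approximately $\eta\|\mu\|^2$. The surviving evidence is therefore a contrast between the two fits. For Hansen's fixed scheme with equal halves, $1/\kappa$ is the golden ratio.

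### 2.3 Extensions

*Publication thresholds.* A mining-proof test stays valid conditional on any event $\{u_J(S_J)\ge c\}$ of positive probability. To see this, take $m$ independent copies of the pool and rank model $j$ of copy $r$ by

$$
1\{u_j(s)\ge c\}\,\{m-r+1+\Phi(u_j(s))\}.
$$

This search returns the winner of the first copy that clears the threshold. As $m\to\infty$, the law of its winner converges in total variation to the conditional law.

*Choice of split.* The split point can be mined as well (Hansen and Timmermann, 2012). If it is chosen from $m$ known values, level $\alpha/m$ suffices, because the overall winner also wins among the models evaluated at its own split.

*Adaptive searches.* In Hansen's simulation design, models are subsets of orthogonal predictors, and the fit of a subset is the sum of the fits of its members. In that design the search may react to earlier out-of-sample results in any way.

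**Proposition 4** *Consider the fixed or recursive scheme and $N$ independent one-parameter predictors that satisfy Assumption 1. Let the reported nonempty subset $\mathcal I$ be any measurable function of $(S_1,\dots,S_N)$. Then*

$$
\Pr\Big\{(1+\kappa'/\kappa)\sum_{i\in\mathcal I:\,S_i>0}V_i^2>q_{|\mathcal I|}(0)\ \text{ and }\ \mu_i=0\text{ for all }i\in\mathcal I\Big\}\le\alpha .
$$

## 3 Implications

### 3.1 Data Mining

The results reconcile the two positions described in the introduction. When the search is known, critical values can be adjusted, and the power comparison of Inoue and Kilian (2004) applies. When nothing bounds the search, Theorem 2 says that no useful adjustment of an in-sample test exists. Out-of-sample selection can still be audited, although the statistic to examine is not the reported out-of-sample fit.

The table gives the share $b^2$ used by the simple test and the optimal share $\eta$.

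| $\rho$ | Recursive $b^2$ | Recursive $\eta$ | Fixed $b^2$ | Fixed $\eta$ |
|---|---|---|---|---|
| 0.25 | 0.067 | 0.134 | 0.009 | 0.052 |
| 0.50 | 0.146 | 0.293 | 0.053 | 0.191 |
| 0.75 | 0.250 | 0.500 | 0.153 | 0.424 |
| 0.90 | 0.342 | 0.684 | 0.270 | 0.646 |

The test (5) is designed for very small levels, and at conventional levels we recommend the one-sided test. Under the recursive scheme with $\rho=0.75$ and $\alpha=0.05$, that test has power near one half when the full-sample $t$-statistic has mean 3.3. A Bonferroni correction demands the same signal for just 50 models.

### 3.2 Model Selection

The protection has a cost. To first order, the best of $M$ independent useless models has fit $2\kappa\log M$, while a genuine model has fit $(h^{\mathrm T}Kh)\|\mu\|^2$. The genuine model therefore wins roughly when $(1-\eta)\|\mu\|^2>2\log M$.

So a share $1-\eta$ of the sample is spent on finding the model, and at most a share $\eta$ remains for checking it. In-sample fit and cross-validation have $\eta=0$ and spend everything on the search.

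## 4 Estimation

A limit taken with $M$ fixed would say little about large searches, so we now let the pool grow with the sample size $n$. Each model regresses $y_t$ on a different subvector $x_{j,t}$ of $x_t\in\mathbb R^N$, and the benchmark forecast is zero. Let $d_n=\log(nN)$.

**Assumption 2** *The following hold with a constant $C$ that does not depend on $n$.*

*(a) $x_t$ is $\mathcal F_{t-1}$-measurable and $y_t$ is $\mathcal F_t$-measurable, with $\mathrm E(y_t|\mathcal F_{t-1})=0$ and $\mathrm E(y_t^2|\mathcal F_{t-1})=1$. Moreover $|y_t|\le C$ and $\|x_t\|_\infty\le C$.*

*(b) There is a nonrandom positive semidefinite $\Omega$ such that, with probability at least $1-1/n$, all entries of $\sum_{t\in I}(x_tx_t^{\mathrm T}-\Omega)$ are bounded in absolute value by $C\sqrt{|I|d_n}$, for all intervals $I\subset\{1,\dots,n\}$.*

*(c) Every model has $k_j\le C$, and its submatrix $\Omega_j$ has smallest eigenvalue at least $1/C$.*

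Part (a) is the null of no predictability. By Hoeffding's inequality, (b) holds for bounded stationary predictors that are independent beyond a fixed lag, with any cross-sectional dependence.

Let $n_1=\lfloor\rho n\rfloor$ and $n_2=n-n_1$. Let $G_j$ be the reduction in the sum of squared forecast errors over $t>n_1$, using fixed or recursive least squares. The winner $J$ maximizes $G_j-c_j$ for arbitrary constants $c_j$. Define

$$
\hat Z_{jl}=\Big(\frac1n\sum_{t=1}^nx_{j,t}x_{j,t}^{\mathrm T}\Big)^{-1/2}\frac1{\sqrt{n_l}}\sum_{t\in\text{block }l}x_{j,t}y_t,\qquad \hat V_j=\hat Z_jg .
$$

**Theorem 5** *Under Assumption 2, if $\log N=o(n^{1/20})$, then*

$$
\limsup_{n\to\infty}\Pr\{\|\hat V_J\|^2>q_{k_J}(0)\}\le\alpha .
$$

The unit variance is a normalization, and $\|\hat V_J\|^2$ may instead be divided by a consistent estimate of the variance. We have not tried to optimize the exponent $1/20$.

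## 5 Concluding Remarks

Estimation error lowers out-of-sample fit, and this is usually seen as a weakness of out-of-sample comparisons. The same negative term is what allows their winner to be tested without knowledge of the search.

There are four limitations.

1. The search must rank models by out-of-sample fit. A researcher who selects on the test statistic itself defeats the test.
2. Outside Proposition 4, the pool may not be built by looking at the data.
3. The tests certify genuine fit. They do not certify the future performance of the winner's estimated coefficients.
4. For winners with several parameters, and for general block schemes, we have shown only that the surviving share lies between $b^2$ and $\eta$.

## A Appendix of Proofs

We use two properties of a search.

- If model $i$ ranks above model $j$, it still does so after $S_i$ is weakly raised and $S_j$ is weakly lowered.
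- The winner also wins in every subpool that contains it.

**Proof of Theorem 1.** For a block scheme, substituting $\theta=Zw_l$ in (1) gives $\|Z\iota_l\|^2-\|Zr_l\|^2$, where $r_l=\iota_l-h_lw_l$ is orthogonal to $h$. Hence $K=D-\sum_lr_lr_l^{\mathrm T}$, where the sum runs over the scored blocks and $D$ is the diagonal projection on them. It follows that

$$
K\le I,\qquad Kh=Dh .
$$

Both relations also hold for the recursive scheme, with $D=\iota_2\iota_2^{\mathrm T}$. They give

$$
h^{\mathrm T}K(I-K)h=h^{\mathrm T}Dh-\|Dh\|^2=0 .
$$

Suppose that $h$ were orthogonal to all eigenvectors with nonpositive eigenvalues. It would then lie in the span of eigenvectors with eigenvalues in $(0,1]$, and the last display would force $Kh=h$. Then $Dh=h$, which is false because some block is unscored. So $g$ exists.

Write $S_j=A_j-\kappa'\|V_j\|^2$, where $A_j$ is a function of $X(I-gg^{\mathrm T})$. Each $V_j$ is a function of $Xg$. The family $(V_j)$ is therefore independent of the family $(A_j)$, and $V_j\sim\mathrm N(b\mu_j,I)$.

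Put $\bar q_j=q_{k_j}(b^2\|\mu_j\|^2)$. Let $J_0$ be the model that would win if the fits were $S_j^0=A_j-\kappa'\bar q_j$. Since $J_0$ is independent of $(V_j)$,

$$
\Pr(\|V_{J_0}\|^2>\bar q_{J_0})=\alpha .
$$

Suppose that $\|V_J\|^2>\bar q_J$ while $\|V_{J_0}\|^2\le\bar q_{J_0}$. Then $J\ne J_0$, $S_{J_0}\ge S^0_{J_0}$ and $S_J\le S^0_J$. Model $J_0$ ranks above $J$ at the fits $S^0$, and hence also at the actual fits. This contradiction proves (2).

The confidence bound follows by inversion. Consistency follows from $b>0$.

For the one-sided test, we may restrict the pool to its useless one-parameter models. Replacing $Xg$ by $-Xg$ preserves the distribution, all fits and all $U_j$, and changes the sign of $V_J$. Thus $V_J\operatorname{sign}(U_J)$ is symmetrically distributed, and (2) at level $2\alpha$ gives the claim. ■

The impossibility results rest on the next lemma. Here $\mathrm E_0$ denotes expectation for a $k\times L$ standard normal matrix $Z$.

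**Lemma A.1** *Suppose that $K$ has a positive eigenvalue. Let $\Pi\ne0$ be an orthogonal projection in $\mathbb R^k$, and let $S^\circ=S(\Pi Z)$. If $\varphi$ is mining-proof and $f\ge0$ is nondecreasing, then*

$$
\mathrm E_0[\varphi(Z)f(S^\circ)]\le6\alpha\,\mathrm E_0f(S^\circ).
$$

**Proof.** Take the useless models

$$
Z_j=(I-\Pi)Z^{(0)}+\Pi Z^{(j)},\qquad j=1,\dots,M, \tag{6}
$$

where the $Z^{(j)}$ are independent standard normal matrices, and select the best fit. The fits are $S(\Pi Z^{(j)})$ plus a common term. Let $F$ be the distribution function of $S^\circ$. It is continuous and everywhere less than one. The winner has density $MF(S^\circ)^{M-1}$ relative to the law of $Z$, so

$$
\mathrm E_0[\varphi(Z)\,MF(S^\circ)^{M-1}]\le\alpha .
$$

Given $x$, let $p=1-F(x)$ and choose $M=\lfloor1/p\rfloor\ge1/(2p)$. On $\{S^\circ\ge x\}$ we have $F(S^\circ)^{M-1}\ge(1-1/M)^{M-1}\ge1/e$. Hence $\mathrm E_0[\varphi1\{S^\circ\ge x\}]\le2e\alpha p\le6\alpha p$. Integrating over the level sets of $f$ completes the proof. ■

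**Proof of Theorem 2.** The case $\mu=0$ follows from a pool with one model. Otherwise let $m=\|\mu\|$, let $\Pi$ project on $\mu$, and put $\zeta=Z^{\mathrm T}\mu/m$ and $W=\zeta^{\mathrm T}h$. The equal mixture of the alternatives $\pm\mu$ has likelihood ratio $\mathcal L(|W|)$, where

$$
\mathcal L(x)=e^{-m^2/2}\cosh(mx).
$$

(i) Here $S^\circ=W^2$. Let $x(u)=\Phi^{-1}\{(1+u)/2\}$ for $0\le u<1$, so that $|W|=x(F(S^\circ))$.

The derivative $x'$ is a positive constant times $e^{x^2/2}$. By induction, the $r$th derivative of $x$ is $e^{rx^2/2}$ times a polynomial in $x$ with nonnegative coefficients. Thus all derivatives of $\mathcal L(x(u))$ are nonnegative on $[0,1)$.

By Bernstein's theorem, a nonnegative function with this property equals a power series with nonnegative coefficients on $[0,1)$ (Feller, 1971, Section VII.2). We can therefore write

$$
\mathcal L(x(u))=\sum_{M\ge1}\nu_M\,Mu^{M-1},\qquad\nu_M\ge0 .
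$$

Integration over $u$ gives $\sum_M\nu_M=1$. Draw $M$ with probabilities $\nu_M$ and use the pool (6). The winner then has density $\mathcal L(|W|)$, as claimed. A mining-proof test rejects with probability at most $\alpha$ for each $M$, so $\bar\beta(\mu)\le\alpha$.

Ulrich and Miller (2015) observed that the best of several trials can resemble a true effect. The argument above makes the resemblance exact.

(ii) Now $S^\circ=W^2-Q$, where $Q=\zeta^{\mathrm T}R\zeta$ is independent of $W$. Let $f(s)=\mathcal L(\sqrt{(s+t)_+})$. On $\{Q\le t\}$ we have $\mathcal L(|W|)\le f(S^\circ)$, and always $f(S^\circ)\le\mathcal L(\sqrt{W^2+t})$. By Lemma A.1,

$$
\bar\beta(\mu)\le\Pr(Q>t)+6\alpha\,\mathrm E_0\mathcal L\big(\sqrt{W^2+t}\big).
$$

Let $p_m$ be the density of $|\mathrm N(m,1)|$, which is bounded by one. The substitution $y=\sqrt{W^2+t}$ gives

$$
\mathrm E_0\mathcal L\big(\sqrt{W^2+t}\big)=e^{t/2}\int_{\sqrt t}^\infty\frac{y\,p_m(y)}{\sqrt{y^2-t}}\,\mathrm dy
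\le e^{t/2}\Big\{1+\int_{\sqrt t}^\infty\Big(\frac y{\sqrt{y^2-t}}-1\Big)\mathrm dy\Big\}.
$$

The last integral equals $\sqrt t$, which proves the bound. Taking $t=\log(1/\alpha)$ shows that it vanishes with $\alpha$. ■

The next lemma is the key to Theorem 3(ii). We translate the set on which each model wins, and show that the translates can overlap only a bounded number of times. Moving pieces of a set to disjoint regions is a familiar device in Gaussian geometry (Nazarov, 2003). The count of obtuse vectors at the end is due to Rankin (1955).

**Lemma A.2** *Let $\delta\in\mathbb R^L$ satisfy $\sigma=-\delta^{\mathrm T}K\delta>0$, and let $\gamma>0$. Let $\mathcal A$ be a Borel set on which $S(z+\delta)-S(z)\ge\gamma\sigma$. For every pool of useless one-parameter models and every search,*

$$
\mathrm E\left[1\{Z_J\in\mathcal A\}\exp\left(-\delta^{\mathrm T}Z_J-\tfrac12\|\delta\|^2\right)\right]\le1+1/\gamma .
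$$

**Proof.** Write $Z_j=X^{\mathrm T}p_j$ with unit vectors $p_j\in\mathbb R^N$. Let $E_j$ be the set of matrices $x$ at which model $j$ wins and $x^{\mathrm T}p_j\in\mathcal A$. Let $E_j'=E_j+p_j\delta^{\mathrm T}$. By a change of variables,

$$
\Pr(X\in E_j')=\mathrm E\left[1\{X\in E_j\}\exp\left(-\delta^{\mathrm T}Z_j-\tfrac12\|\delta\|^2\right)\right].
$$

Summing over $j$, it suffices to show that no point lies in more than $1+1/\gamma$ of the sets $E_j'$.

Suppose that $x'\in E_i'\cap E_j'$ with $i\ne j$. Put $x_i=x'-p_i\delta^{\mathrm T}\in E_i$ and $x_j=x'-p_j\delta^{\mathrm T}\in E_j$, and let $r=p_i^{\mathrm T}p_j$. The statistic of model $i$ is $z=x_i^{\mathrm T}p_i\in\mathcal A$ at $x_i$, and it is $z+(1-r)\delta$ at $x_j$. Since $S$ is quadratic,

$$
S(z+(1-r)\delta)-S(z)=(1-r)\{S(z+\delta)-S(z)+r\sigma\}\ge(1-r)(\gamma+r)\sigma .
$$

If $r\ge-\gamma$, model $i$ therefore fits at least as well at $x_j$ as at $x_i$. By symmetry, model $j$ fits no better at $x_j$ than at $x_i$. Model $i$ ranks above $j$ at $x_i$, so it does so at $x_j$ too. This contradicts $x_j\in E_j$.

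Hence $p_i^{\mathrm T}p_j<-\gamma$. If $x'$ lies in $m$ of the sets, summing the corresponding vectors gives

$$
0\le\Big\|\sum p_i\Big\|^2\le m-m(m-1)\gamma ,
$$

so $m\le1+1/\gamma$. ■

**Proof of Theorem 3.** (i) Let $m=\|\mu\|$ and fix $B>0$. On the set $\{\|Z-\mu h^{\mathrm T}\|_F\le B\}$, the likelihood ratio of the alternative to the null is at most $\exp(m^2/2+Bm)$, and

$$
S(Z)\ge x:=\kappa(1-\eta)m^2-\|K\|(2Bm+B^2).
$$

Under the null, Gaussian concentration gives $\Pr(\|Z\|_F\ge r)\le\exp(-r^2/2+r\sqrt{kL})$ for all $r\ge0$. Since $S(Z)\le\kappa\|Z\|_F^2$ and $x\le\kappa m^2$, the null probability of $\{S(Z)\ge x\}$ is at most $\exp\{-x/(2\kappa)+m\sqrt{kL}\}$. This bound is trivial if $x\le0$.

Lemma A.1 with $\Pi=I$ and $f(s)=1\{s\ge x\}$ now gives

$$
\beta(\mu)\le\Pr(\chi^2_{kL}>B^2)+6\alpha\exp\{\eta m^2/2+C_B(m+1)\},
$$

where $C_B$ depends only on $B$, $K$ and $k$. Because $\alpha=\exp(-\eta\lambda_\alpha^2/2)$, for $m\le\lambda_\alpha$ the second term is at most

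$$
6\exp\{-\eta\lambda_\alpha(\lambda_\alpha-m)/2+C_B(\lambda_\alpha+1)\}.
$$

This tends to zero. Finally let $B\to\infty$.

(ii) Put $\omega=\sqrt{1-\eta}$. By (3) and (4), $\kappa\omega^2=\kappa a^2-\kappa'b^2>0$, so $0<\omega<a<1$. Direct calculation gives

$$
\sigma_1=2\kappa\omega(a-\omega)>0,\qquad 2h^{\mathrm T}K\delta_1=\sigma_1,
$$

$$
-h^{\mathrm T}\delta_1=1-\omega a,\qquad \|\delta_1\|^2=1+\omega^2-2\omega a .
$$

For the level, restrict the pool to its useless one-parameter models. Apply Lemma A.2 with $\delta=\lambda\delta_1$, $\sigma=\lambda^2\sigma_1$ and $\gamma=1/\lambda$. The first inequality in (5) says exactly that $S(z+\delta)-S(z)\ge\gamma\sigma$. The second says that the exponential in the lemma is at least $2(\lambda+1)/\alpha$. Hence $\Pr(Z_J\in\mathcal R)\le\alpha/2$. Using $-\delta$ gives the same bound for $-\mathcal R$.

For the power, we may take $\mu>0$ by symmetry. Write $Z=\mu h+\varepsilon$ with $\varepsilon$ standard normal. Using $\eta\lambda^2/2=\log(1/\alpha)$, the two inequalities in (5) become

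$$
(\mu-\lambda-1)\sigma_1+2\varepsilon^{\mathrm T}K\delta_1\ge0,\qquad
(\mu-\lambda)(1-\omega a)-\delta_1^{\mathrm T}\varepsilon\ge\frac{\log(2\lambda+2)}\lambda .
$$

Both hold with probability tending to one. ■

**Proof of Proposition 4.** Condition on $(S_1,\dots,S_N)$. This fixes $\mathcal I$ and leaves the predictors independent. Let $c=\kappa'/\kappa$. For a useless predictor with $S_i=s>0$, the conditional density of $V_i$ is proportional to

$$
e^{-(1+c)v^2/2}\,(s/\kappa+cv^2)^{-1/2}.
$$

The second factor decreases in $|v|$, so $(1+c)V_i^2$ is stochastically no larger than $\chi^2_1$. If all members of $\mathcal I$ are useless, the statistic is therefore stochastically no larger than $\chi^2_{|\mathcal I|}$. ■

**Proof of Theorem 5.** Let $Z_j$ be $\hat Z_j$ with $\Omega_j$ in place of the sample second-moment matrix, and define $U_j$ and $V_j$ from $Z_j$. Put $e_n=\sqrt{d_n/n}$, and note that $\log M=O(d_n)$.

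*Step 1: quadratic approximation.* By Azuma's inequality and a union bound, with probability tending to one all coordinates of all partial sums $\sum_{s\le t}x_sy_s$ are $O(\sqrt{nd_n})$. We work on this event and on the event in Assumption 2(b). All bounds in this step are uniform in $j$.

Let $\Gamma_{j,t}=\sum_{s\le t}x_{j,s}x_{j,s}^{\mathrm T}$. For $t\ge n_1$ we have $\Gamma_{j,t}/t=\Omega_j+O(e_n)$, and the least squares estimate satisfies $\hat\theta_{j,t}=O(e_n)$. It follows that $\|\hat V_j\|^2=\|V_j\|^2+O(d_ne_n)$. For the fixed scheme,

$$
G_j=2\hat\theta_{j,n_1}^{\mathrm T}\sum_{t>n_1}x_{j,t}y_t-\hat\theta_{j,n_1}^{\mathrm T}(\Gamma_{j,n}-\Gamma_{j,n_1})\hat\theta_{j,n_1}=S(Z_j)+O(d_ne_n).
$$

For the recursive scheme, let $\hat\varepsilon_t=y_t+O(e_n)$ be the forecast error of model $j$, and let $H_t=x_{j,t}^{\mathrm T}\Gamma_{j,t-1}^{-1}x_{j,t}=O(1/n)$. Adding observation $t$ raises the residual sum of squares by $\hat\varepsilon_t^2/(1+H_t)$ (Brown, Durbin, and Evans, 1975). Summing over $t>n_1$ gives

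$$
G_j=\|Z_jh\|^2-\|Z_{j1}\|^2-\sum_{t>n_1}\frac{\hat\varepsilon_t^2H_t}{1+H_t}+O(d_ne_n).
$$

The sum equals $\sum_{t>n_1}t^{-1}y_t^2x_{j,t}^{\mathrm T}\Omega_j^{-1}x_{j,t}+O(e_n)$. By Azuma's inequality again, with probability tending to one, replacing $y_t^2$ by one changes it by $O(e_n)$. Summation by parts and Assumption 2(b) then show that it equals $k_j\log(1/\rho)+O(e_n)$. We absorb this constant in $c_j$.

In both schemes, the winner thus maximizes $S(Z_j)-c_j$ up to an error that is $o_p(1)$.

*Step 2: reduction to two maxima.* Define

$$
\Delta=\max_j\{\kappa\|U_j\|^2-\kappa'\|V_j\|^2-c_j\}-\max_j\{\kappa\|U_j\|^2-\kappa'q_{k_j}(0)-c_j\}.
$$

Fix $\epsilon>0$. By Step 1, outside an event of vanishing probability, rejection implies $\Delta\le\epsilon$.

Let $\Delta^*$ be the same quantity when the vectors $x_ty_t$ are replaced by independent $\mathrm N(0,\Omega)$ vectors. Assumption 1 then holds with all $\mu_j=0$. The index $J_0$ that attains the second maximum is independent of $(V_j)$, and $\Delta^*\ge\kappa'\{q_{k_{J_0}}(0)-\|V_{J_0}\|^2\}$. Therefore

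$$
\Pr(\Delta^*\le4\epsilon)\le\max_{k\le C}\Pr\{\chi^2_k\ge q_k(0)-4\epsilon/\kappa'\}. \tag{7}
$$

*Step 3: Gaussian comparison.* We smooth the maxima as in Chernozhukov, Chetverikov, and Kato (2013). In both models, all coordinates of $(U_j,V_j)_j$ are at most $C'\sqrt{d_n}$ in absolute value with probability tending to one.

In the definition of $\Delta$, replace each squared coordinate by a smooth function that agrees with the square on this range. We can choose it with first derivative $O(\sqrt{d_n})$ and bounded second and third derivatives. Replace each maximum by $\tau^{-1}\log\sum_j\exp(\tau\,\cdot)$, with $\tau=(1+\log M)/\epsilon$. The result, $\tilde\Delta$, is within $\epsilon$ of $\Delta$ on that range.

Let $\psi$ be a smooth function with values in $[0,1]$, equal to one on $(-\infty,2\epsilon]$ and to zero on $[3\epsilon,\infty)$. Put $f=\psi(\tilde\Delta)$. For $r\le3$, the absolute partial derivatives of order $r$ of a smoothed maximum sum to $O(\tau^{r-1})$. By the chain rule, those of $f$ sum to $O(d_n^2)$ for $r=2$ and to $O(d_n^{7/2})$ for $r=3$.

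Cut each of the two blocks into $O(\sqrt n)$ stretches of length at most $\sqrt n$. Let $\xi_i$ be the contribution of stretch $i$ to $(U_j,V_j)_j$. Let $\xi_i^*$ be its Gaussian counterpart, drawn independently of the data. These vectors have three properties.

- Given the past of the stretch, $\xi_i$ has mean zero.
- By Assumption 2(a) and (b), the largest entry of the difference between its conditional covariance and the covariance of $\xi_i^*$ has expected absolute value $O(n^{-3/4}d_n^{1/2})$.
- By sub-Gaussian tail bounds, $\mathrm E\|\xi_i\|_\infty^3+\mathrm E\|\xi_i^*\|_\infty^3=O(n^{-3/4}d_n^{3/2})$.

Exchange $\xi_i$ for $\xi_i^*$ one stretch at a time, expanding $f$ around $\sum_{i'<i}\xi_{i'}+\sum_{i'>i}\xi_{i'}^*$. The first-order terms have mean zero. The total change in $\mathrm Ef$ is therefore

$$
O\left\{\sqrt n\,n^{-3/4}\left(d_n^{5/2}+d_n^5\right)\right\}=O(n^{-1/4}d_n^5)=o(1).
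$$

Hence $\Pr(\Delta\le\epsilon)\le\Pr(\Delta^*\le4\epsilon)+o(1)$. Combining this with (7) and letting $\epsilon\to0$ proves the theorem. ■
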